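# Stationarity of Cluster Points in Successive Piecewise Linearization: A Short Proof and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

**Keywords** Piecewise linearization, Proximal term, Clarke stationarity, First order minimality

**Abstract** Fiege, Walther and Griewank state that all cluster points of their method LiPsMin are Clarke stationary if the objective is composed of smooth functions and absolute values and has a bounded initial level set. Their algorithm specifies each step both as a global minimizer of a regularized model and as the output of the descent solver PLMin. We give a short, self-contained proof for steps that meet both specifications. It covers all parameter values and shows that no cluster point has a descent direction. Neither specification can simply be dropped. For arbitrary global minimizers the statement is true when the memory parameter $\mu$ equals $1$ and false for every $\mu<1$. For the output of PLMin alone it is false for every $\mu$.

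## 1 Introduction

The method LiPsMin [4] minimizes a piecewise smooth function through a sequence of piecewise linear models with a proximal term. The proximal coefficient follows the observed model error and may decrease if a parameter $\mu\in[0,1]$ is less than $1$. The main result [4, Theorem 4] asserts that, on a bounded level set, cluster points exist and all of them are Clarke stationary.

Step 2 of the algorithm requires that the solver PLMin be used and that it deliver the minimizer of the subproblem. For nonconvex models these are different requirements, and the truth of the theorem depends on which are imposed.

| The steps are | $\mu=1$ | $\mu<1$ |
|---|---|---|
| global minimizers and outputs of PLMin | true (Theorem 1) | true (Theorem 1) |
| global minimizers | true (Corollary 1) | false (Example 1) |
| outputs of PLMin | false (Example 2) | false (Example 2) |

We prove the full assertion for Step 2 as printed, which is the first row. The proof in [4] works under the assumption of the second row, so it cannot be completed as it stands. It shows that the steps vanish along a subsequence on which the coefficients approach their limit superior, and then uses this for an arbitrary convergent subsequence.

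Our argument has two parts. First, the regularized model overestimates the new function value at least once in every $N$ iterations, and one chain of inequalities shows that limits along these iterations are stationary. Second, a descent solver takes only short steps near such a limit, so the iterations in between have the same limit. We need no subdifferential calculus, no comparison of the generalized gradients of model and objective, and no sufficient decrease estimate.

Several ingredients are known. The model, its approximation properties and convergence under a conservative update are due to Griewank [5]. The chain of inequalities is the usual one for majorization methods, see Razaviyayn, Hong and Luo [7]. Yagishita and Ito [8] count underestimating iterations through the geometric growth of the coefficient, for a proximal gradient method with nondecreasing coefficients. The second part resembles the capture theorem for gradient methods [1]. Drusvyatskiy, Ioffe and Lewis [3] obtain stationarity for general Taylor-like models from Ekeland's principle, assuming that the steps tend to zero. That assumption fails in Example 1. Jin, Wang and Chen [6] analyze a related method with nondecreasing coefficients, and Yuan [9] showed that acceptance by simple decrease can spoil the convergence of trust region methods. We know of no earlier complete proof for $\mu<1$, and no earlier counterexample.

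Sect. 2 derives the properties of the model, Sect. 3 contains the convergence proof, and Sect. 4 gives the examples.

## 2 Notation and Background

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuous and $\mathcal N_0=\{x: f(x)\le f(x^0)\}$ is bounded, hence compact. On an open set $D\supset\mathcal N_0$, the function $f$ is the last member of a finite list of functions $v$. Each member has one of three forms, which also determines its increment $\Delta v=\Delta v(x;s)$ for $x\in D$ and $s\in\mathbb R^n$:

$$
\begin{aligned}
v&=x_i, & \Delta v&=s_i,\\
v&=\varphi(w), & \Delta v&=\nabla\varphi(w(x))^\top\Delta w,\\
v&=|w|, & \Delta v&=|w(x)+\Delta w|-|w(x)|.
\end{aligned}
\tag{1}
$$

Here $w$ is an earlier member, or in the second line a vector of earlier members, and $\varphi$ has a locally Lipschitz gradient on an open set containing $w(D)$. Maxima and minima are expressed through absolute values. This includes the setting of [4], whose piecewise linear model is $f(x)+\Delta f(x;s)$.

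The following facts go back to [5]. We prove them for completeness.

**Lemma 1** *The increment $\Delta f$ is continuous on $D\times\mathbb R^n$. Moreover:*

*i) For each $x\in D$ there is $\rho>0$ with $\Delta f(x;\tau s)=\tau\Delta f(x;s)$ for $\|s\|\le\rho$ and $\tau\in[0,1]$.*

*ii) There is $L>0$ with $|\Delta f(x;s)|\le L\|s\|$ for $x\in\mathcal N_0$ and $s\in\mathbb R^n$.*

*iii) For each $R>0$ there is $\gamma$ with $|f(x+s)-f(x)-\Delta f(x;s)|\le\frac\gamma2\|s\|^2$ for $x\in\mathcal N_0$ and $\|s\|\le R$.*

*Proof* We use induction along the list. Each rule in (1) preserves continuity. For fixed $x$ and small $s$, the third rule reads $\Delta v=|\Delta w|$ if $w(x)=0$ and $\Delta v=\operatorname{sign}(w(x))\Delta w$ otherwise, so each rule preserves i). Each rule preserves ii), because $\nabla\varphi$ is bounded on $w(\mathcal N_0)$ and the absolute value is 1-Lipschitz.

For iii), put $e_v=v(x+s)-v(x)-\Delta v$. We claim that $e_v=O(\|s\|^2)$ as $s\to0$, uniformly in $x\in\mathcal N_0$. If $v=|w|$, then $|e_v|\le|e_w|$. If $v=\varphi(w)$, then $w(x+s)-w(x)=\Delta w+e_w=O(\|s\|)$. Since $\nabla\varphi$ is Lipschitz near the compact set $w(\mathcal N_0)$, Taylor's formula gives $e_v=\nabla\varphi(w(x))^\top e_w+O(\|s\|^2)$. This proves iii) for $\|s\|\le r$ with some $r>0$. For $r\le\|s\|\le R$, the quotient $|e_f|/\|s\|^2$ is continuous on a compact set. □

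Call $x\in\mathcal N_0$ *first order minimal* if $\Delta f(x;s)\ge0$ for all small $s$. By i) and iii), $\Delta f(x;s)$ equals the directional derivative $f'(x;s)$ for small $s$, so this means $f'(x;\cdot)\ge0$. Such a point is Clarke stationary. Indeed, Clarke's derivative satisfies $f^\circ(x;\cdot)\ge f'(x;\cdot)$, and $0\in\partial f(x)$ means $f^\circ(x;\cdot)\ge0$ by definition [2].

## 3 Successive Piecewise Linearization

**Algorithm 1 (LiPsMin [4])** Given $x^0$, constants $\kappa,q^0,q^{lb}>0$ and $\mu\in[0,1]$, repeat for $k=0,1,2,\dots$

1. Form $\phi_k(s)=\Delta f(x^k;s)+\frac12(1+\kappa)q^k\|s\|^2$.
2. Compute $\Delta x^k\in\arg\min_s\phi_k(s)$ by PLMin.
3. Put $x^{k+1}=x^k+\Delta x^k$ if this strictly decreases $f$, and $x^{k+1}=x^k$ otherwise.
4. Put $q^{k+1}=\max\{\hat q^{k+1},\ \mu q^k+(1-\mu)\hat q^{k+1},\ q^{lb}\}$, where
$$\hat q^{k+1}=\frac{2\,|f(y^k)-f(x^k)-\Delta f(x^k;\Delta x^k)|}{\|\Delta x^k\|^2}.$$

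The listing in [4] has $y^k=x^{k+1}$, while the analysis there has $y^k=x^k+\Delta x^k$. We allow either choice, and note that $f(x^{k+1})\le f(y^k)$ for both. If $\Delta x^k=0$, we set $\hat q^{k+1}=0$.

### 3.1 The Subproblem and Its Solver

We use two properties of the step.

**(M)** $\Delta x^k$ is a global minimizer of $\phi_k$.

**(P)** $\Delta x^k$ is joined to $0$ by a continuous path on which $\phi_k\le0$.

Property (M) is the formula in Step 2, and it is assumed in [4, Sect. 3.2]. Property (P) holds for every output of PLMin [4, Algorithm 2]. That solver starts from $s_0=0$. It obtains $s_{j+1}$ by minimizing $\phi_k$ over a closed polyhedron that contains $s_j$ and on which $\Delta f(x^k;\cdot)$ is affine, and it stops at a Clarke stationary point of $\phi_k$. Since $\phi_k$ is convex on each such polyhedron, $\phi_k\le\phi_k(s_j)\le0$ on the segment $[s_j,s_{j+1}]$. These segments form the path.

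If the model is convex, every stationary point of $\phi_k$ satisfies both (M) and (P). For nonconvex models PLMin does not guarantee (M), which is then an assumption on the run, as it is in [4].

### 3.2 Convergence Results

All iterates lie in $\mathcal N_0$, and $q^k\ge\underline q:=\min\{q^0,q^{lb}\}>0$. Call an index $k$ *safe* if $\hat q^{k+1}\le(1+\kappa)q^k$.

**Lemma 2** *Assume (M) for all $k$.*

*a) The sequence $\{q^k\}$ is bounded, and there is $N$ such that any $N$ consecutive indices include a safe one.*

*b) If $x^k\to a$ along a subsequence of safe indices, then $a$ is first order minimal.*

*Proof* a) By (M) and Lemma 1 ii),
$$0=\phi_k(0)\ge\phi_k(\Delta x^k)\ge-L\|\Delta x^k\|+\tfrac12\underline q\,\|\Delta x^k\|^2,$$
so $\|\Delta x^k\|\le R:=2L/\underline q$. Lemma 1 iii) gives $\hat q^{k+1}\le\gamma$ if $y^k=x^k+\Delta x^k$. Otherwise the step was rejected, and the same bound holds because
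$$f(x^k)+\Delta f(x^k;\Delta x^k)\le f(x^k)=f(y^k)\le f(x^k+\Delta x^k).$$
By induction, $q^k\le\bar q:=\max\{q^0,q^{lb},\gamma\}$. At an unsafe index we have $q^{k+1}\ge\hat q^{k+1}>(1+\kappa)q^k$. Hence any $N$ with $(1+\kappa)^N\underline q>\bar q$ will do.

b) Let $C=\frac12(1+\kappa)\bar q$. For safe $k$ and any $s$, the definition of $\hat q^{k+1}$ and (M) give
$$f(x^{k+1})-f(x^k)\le f(y^k)-f(x^k)\le\phi_k(\Delta x^k)\le\phi_k(s)\le\Delta f(x^k;s)+C\|s\|^2.\tag{2}$$
The left side tends to $0$, since $\{f(x^k)\}$ is monotone and bounded. Thus $\Delta f(a;s)+C\|s\|^2\ge0$ for all $s$. Take $s$ small, replace it by $\tau s$, divide by $\tau$ and let $\tau\downarrow0$. Lemma 1 i) yields $\Delta f(a;s)\ge0$. □

**Lemma 3** *Assume (P) for all $k$. If $x^{k_j}\to a$ and $a$ is first order minimal, then $x^{k_j+1}\to a$.*

*Proof* Let $r>0$ be so small that $\Delta f(a;\cdot)\ge0$ on the sphere $\|s\|=r$. By uniform continuity of $\Delta f$ on compact sets, for all large $j$ we have
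$$\phi_{k_j}(s)\ge\Delta f(x^{k_j};s)+\tfrac12\underline q\,r^2>0\qquad\text{whenever }\|s\|=r.$$
The path in (P) cannot meet this sphere, so $\|x^{k_j+1}-x^{k_j}\|\le\|\Delta x^{k_j}\|<r$. Since $r$ can be arbitrarily small, the claim follows. □

**Theorem 1** *Let $f$ be as in Sect. 2, with $\mathcal N_0$ bounded. Let $\kappa,q^0,q^{lb}>0$ and $\mu\in[0,1]$ be arbitrary. Suppose that the steps of Algorithm 1 satisfy (M) and (P), as they do when PLMin solves the problem in Step 2 globally. Then $\{x^k\}$ has a cluster point, and every cluster point is first order minimal and hence Clarke stationary.*

*Proof* Cluster points exist because $\mathcal N_0$ is compact. Let $x^{k_j}\to x^*$. By Lemma 2 a) and compactness, we may pass to a subsequence on which $k_j-i$ is safe for a fixed $i\in\{0,\dots,N-1\}$ and $x^{k_j-i}$ converges to some $a$. By Lemma 2 b), $a$ is first order minimal. Applying Lemma 3 $i$ times gives $x^{k_j}\to a$. Hence $x^*=a$. □

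For a global solver other than PLMin, Lemma 2 alone gives the following.

**Corollary 1** *In the setting of Theorem 1, assume only (M). Then at least one cluster point is first order minimal. All of them are, in each of these cases:*

*a) $\mu=1$, or more generally $\{q^k\}$ converges.*

*b) $\mu$ is arbitrary, $y^k=x^k+\Delta x^k$, and Step 3 is changed to accept the step exactly when $k$ is safe.*

*Proof* There are infinitely many safe indices, which gives the first claim.

If $\mu=1$, then $\{q^k\}$ is nondecreasing and bounded, so it converges. If it converges, its limit is positive, and $\hat q^{k+1}\le q^{k+1}\le(1+\kappa)q^k$ for all large $k$. So all large indices are safe.

In case b), inequality (2) with $s=0$ shows that accepted steps do not increase $f$. Lemma 2 therefore holds with the same proof. Every iterate equals the iterate at the next safe index, so Lemma 2 b) applies to every cluster point. □

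## 4 Counterexamples

Both objectives below are coercive and are built from polynomials and absolute values. Each is polynomial on finitely many closed strips or intervals with nonempty interior. All steps are accepted, so the two choices of $y^k$ coincide.

### 4.1 Global minimizers without (P)

**Example 1** *For all $\kappa,q^{lb}>0$ and $\mu\in[0,1)$ there are $f$ and $x^0$ such that, for every $q^0\ge q^{lb}$, every run whose steps are chosen subject only to (M) has a cluster point that is not Clarke stationary.*

*Proof* Multiplying $f$ and all $q$'s by a common positive factor does not change the iterates, so let $q^{lb}=1$. Put $c=1+\kappa$, $x^0=(0,1)$ and
$$f(u,t)=(1-u)^2A(u)+u^2B(u)+\tfrac12t^2,$$
$$A(u)=c\min\{2|u|,\ 2|u-1|-1\},\qquad B(u)=2c^2(|u|-1).$$
The function $f$ is coercive, since $A\ge c$ and $B\ge2c^2$ for $|u|\ge2$. As $A(0)=B(1)=0$, we have $f(0,t)=f(1,t)=\frac12t^2$. The rules (1) reproduce $A$ and $B$ exactly and give
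$$\Delta f((0,t);s)=A(s_1)+ts_2,\qquad \Delta f((1,t);s)=B(1+s_1)+ts_2.$$

The subproblem therefore separates. Its second component replaces $t$ by $(1-1/(cq))\,t$, where the factor lies in $(0,1)$ because $q\ge1$. We show below that the first coordinate $w$ of the trial point is always $0$ or $1$. Thus every step is accepted, and $t^k$ decreases to some $t^*\ge0$.

*At $u=0$*, the number $w$ minimizes the smaller of
$$2|w|+\tfrac q2w^2\qquad\text{and}\qquad 2|w-1|-1+\tfrac q2w^2.$$
The first function has minimum $0$, attained only at $w=0$. For $q\le2$, the second has the unique minimizer $w=1$, with value $\frac q2-1$. For $q>2$, it is at least $(w-1)^2+(\frac q2-1)w^2>0$. Hence $w=0$ if $q>2$, $w=1$ if $q<2$, and $w\in\{0,1\}$ if $q=2$.

While the iterates stay at $u=0$, the model error is $\frac12s_2^2$. So $\hat q^{k+1}=1$ and $q^{k+1}-1=\mu(q^k-1)$. Since $\mu<1$, a jump to $u=1$ must occur, at an index with $q^k\le2$. The model error of this jump is $c+\frac12s_2^2$, so
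$$\hat q^{k+1}=\frac{2c+s_2^2}{1+s_2^2}\le2c\qquad\text{and}\qquad q^{k+1}\le2c.$$

*At $u=1$*, the number $w$ minimizes $2c^2|w|+\frac12cq(w-1)^2$. Because $q\le2c$, the unique minimizer is $w=0$, and the pattern starts again.

It follows that $(1,t^*)$ is a cluster point. Near $u=1$,
$$f(u,t)=2c|u-1|^3-c(u-1)^2+2c^2u^2(u-1)+\tfrac12t^2$$
is continuously differentiable, and $\partial_uf(1,t^*)=2c^2\ne0$. □

### 4.2 PLMin without (M)

**Example 2** *Let $f(x)=x+|x+x^2|-|x|$ on $\mathbb R$ and $x^0>0$. For all parameter values, the iterates obtained from the output of PLMin converge to a point that is not Clarke stationary, although every step is a strict local minimizer of its subproblem.*

*Proof* We have $f(x)=x^2+3x$ for $x\le-1$ and $f(x)=x+x|x|$ for $x\ge-1$. So $f$ is coercive, and on $(-1,\infty)$ it is continuously differentiable with $f'\ge1$.

At $x>0$ the model, written in terms of $y=x+s$, is
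$$y+|(1+2x)y-x^2|-|y|.$$
Its kinks are $0$ and $p=x^2/(1+2x)\in(0,x)$. Its slope is $-(1+2x)$ on $(0,p)$ and $1+2x$ on $(p,\infty)$. The first quadratic program of PLMin is posed on $y\ge p$ and has the solution
$$y^+=\max\Big\{p,\ x-\frac{1+2x}{(1+\kappa)q}\Big\}\in(0,x).$$
On $(0,p)$ both the model and the proximal term are decreasing. Hence $y^+$ is a strict local minimizer of the subproblem, and PLMin stops there. The step is accepted since $f(y^+)<f(x)$. The iterates therefore decrease to some $x^*\ge0$, and $f'(x^*)\ge1$. □

In particular, Clarke stationarity of the steps for their subproblems does not imply Clarke stationarity of the cluster points of Algorithm 1. A guarantee of that form is quoted in [6, Sect. 1].

## 5 Conclusion and Outlook

For steps that are global minimizers and are reached by descent, the convergence theorem of [4] follows from inequality (2) and the sphere argument of Lemma 3. It holds for all parameter values and yields first order minimality. With an arbitrary global solver it remains valid if $\mu=1$ or if only safe steps are accepted.

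Example 2 shows that a local solver can be stopped by kinks of the model that are absent from the objective. It would be useful to know which kink qualifications exclude this, so that (M) could be dropped for nonconvex models.
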